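# NONNORMALITY AND THE OPTIMAL ORDER OF COMPLEXITY OF HERMITIAN AND SKEW-HERMITIAN SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how far the Hermitian/skew-Hermitian splitting (HSS) iteration can be accelerated on matrices of bounded nonnormality. Let the eigenvalues of the Hermitian part of $A$ lie in a positive interval with endpoint ratio $\kappa\ge 9$, and let $\|A^*A^{-1}\|_2\le\mu$, where $1\le\mu\le\sqrt\kappa$. The dimension and the norm of the skew-Hermitian part are unrestricted. We prove that the worst-case number of shifted skew-Hermitian solves needed for a relative residual $\varepsilon\le1/\kappa$ has the exact order $\mu(1+\ln(\kappa/\mu^2))\ln(1/\varepsilon)$. The lower bound holds for adaptive and randomized methods that use complex shifts and know the Hermitian part completely. The upper bound is attained in exact arithmetic, with a large constant, by averaged HSS steps whose shifts run down and up a geometric sequence. A convection-diffusion model problem illustrates the result.

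**Key words.** non-Hermitian matrix, splitting, nonnormality, variable shifts, lower bounds, iterative methods

**AMS subject classifications.** 65F10, 65Y20, 68Q17

## 1. Introduction

We consider the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1.1}$$

with solution $x^*$, and the splitting

$$A=H+S,\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*).$$

The eigenvalues of $H$ are assumed to lie in $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$, and $\kappa=\gamma_{\max}/\gamma_{\min}>1$. Norms without a subscript are 2-norms.

Bai, Golub, and Ng [1] introduced the HSS iteration

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.\end{cases} \tag{1.2}$$

They proved that for $\alpha=\sqrt{\gamma_{\min}\gamma_{\max}}$ its convergence factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whatever $S$ may be. This amounts to $O(\sqrt\kappa)$ steps per digit. They also pointed out the analogy with the alternating direction implicit (ADI) iteration and singled out normal matrices, for which $H$ and $S$ commute.

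For normal matrices the classical ADI theory applies. With Zolotarev's shifts, $N$ steps of (1.2) multiply the residual norm by at most

$$2\exp\big(-\pi^2N/(2\ln 4\kappa)\big), \tag{1.3}$$

so that $O(\ln\kappa)$ steps per digit suffice; see [2, 13].

We ask what is possible between these two cases. Nonnormality will be measured by

$$\mu(A)=\|A^*A^{-1}\|=\max_{x\ne0}\frac{\|(H-S)x\|}{\|(H+S)x\|}.$$

This number equals $1$ exactly for normal matrices and never exceeds $\sqrt\kappa$. For $1\le\mu\le\sqrt\kappa$, let $\mathcal A_\mu$ be the class of matrices of all orders with $\lambda(H)\subset[\gamma_{\min},\gamma_{\max}]$ and $\mu(A)\le\mu$. As in [1], no bound is placed on $\|S\|$. Put

$$L=\ln(\kappa/\mu^2),\qquad \Lambda=\mu(1+L).$$

We show that, for $\kappa\ge9$ and $\varepsilon\le1/\kappa$, the number of shifted solves with $S$ that is necessary and sufficient for a relative residual $\varepsilon$ on $\mathcal A_\mu$ has the order $\Lambda\ln(1/\varepsilon)$. Thus the cost of nonnormality and the logarithmic cost of a wide spectrum multiply.

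The lower bound permits arbitrary computations with $H$. It therefore covers variable and complex shifts, two-parameter variants, Krylov acceleration, and randomization. The following method matches it.

**The cyclic HSS iteration method.** *Given $\gamma_{\min}$, $\gamma_{\max}$, and $\mu$, set*

$$m=2^{16}\lceil\mu\rceil,\qquad K=8m,\qquad \theta=\frac{m-1}{m+1},\qquad \alpha_j=16^j\,\frac{m\gamma_{\min}}4, \tag{1.4}$$

*and let $J\ge0$ be the least integer with $\alpha_J\ge4\gamma_{\max}/m$. A stage at level $j$ takes the current approximation as $x^{(0)}$, performs $K$ steps of (1.2) with $\alpha=\alpha_j$, and returns*

$$\frac{1-\theta}{1-\theta^K}\sum_{k=0}^{K-1}\theta^k\,\frac{x^{(k)}+x^{(k+1)}}2. \tag{1.5}$$

*A cycle consists of the stages at levels $J,J-1,\dots,0,\dots,J-1,J$. Cycles are repeated until convergence.*

The closest earlier work on variable shifts concerns ADI for two Hermitian matrices. Birkhoff and Varga [3] showed how restrictive commutativity is. Without it, Pearcy [11] proved convergence for sufficiently long monotone parameter sequences, and Widlund [14] obtained rates for a class of elliptic difference equations. For the splitting $H+S$, the methods of Concus and Golub [5], Widlund [15], and Greif and He [8] can be much faster than (1.2), but their bounds depend on the size of $S$. Chen and Wei [4] obtain the order $\sqrt\kappa$ for all $S$ without Hermitian solves.

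Lower bounds for randomized linear solvers were proved by Dereziński, Epperly, and Meyer [7] and by Shamir [12]. They count matrix-vector products and do not cover shifted solves. We know of no published upper or lower bound of the order $\Lambda$ in the range $1\ll\mu\ll\sqrt\kappa$.

Several of our tools are borrowed. Conditioning a Haar matrix on adaptive queries is a standard device, used for linear systems in [7]. Averaging Peaceman–Rachford iterates is also standard; see, e.g., [6]. A bound on $\mu(A)$ is equivalent to a bound on $\|HA^{-1}\|$, and a hypothesis of this kind underlies the norm convergence of Trotter products [9]. The weights in section 3 were suggested by Kato's comparison of the fractional powers of $A$ and $A^*$ of order below $1/2$ [10].

Section 2 proves the lower bound, and section 3 analyzes the cyclic iteration. Section 4 treats the model problem of [1], and section 5 contains concluding remarks. A lemma on Haar matrices is given in the appendix.

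## 2. A lower bound for methods based on shifted solves

We begin with the elementary properties of $\mu(A)$.

LEMMA 2.1. *We have $1\le\mu(A)\le\sqrt{\kappa(H)}$, where $\kappa(H)$ is the condition number of $H$, and $\mu(A)=1$ if and only if $A$ is normal. Moreover, $\|HA^{-1}\|\le\mu(A)$ and $\|SA^{-1}\|\le\mu(A)$.*

*Proof.* With $\tilde S=H^{-1/2}SH^{-1/2}$, the matrix $H^{-1/2}A^*A^{-1}H^{1/2}=(I-\tilde S)(I+\tilde S)^{-1}$ is unitary. This gives both bounds on $\mu(A)$. The equality $\mu(A)=1$ means that the traceless matrix $A^*A-AA^*$ is positive semidefinite, hence zero. Finally, $2HA^{-1}=I+A^*A^{-1}$ and $2SA^{-1}=I-A^*A^{-1}$. ∎

A *method with budget $(N,N')$* is given $H$ and $b$. It may use random numbers and perform any measurable computation. Its only access to $S$ consists of

- at most $N$ solves $v\mapsto(\beta I+S)^{-1}v$, with $\beta\in\mathbb C$ and $\beta I+S$ nonsingular, and
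- at most $N'$ products $v\mapsto Sv$.

We call both operations *queries*. Their order, vectors, and shifts may be chosen adaptively. The output $\hat x$ is an arbitrary vector.

The hard matrix will be a direct sum of scaled independent copies of one random block. Let $d$ be even, and put

$$\sigma=\frac{\mu-1}{\mu+1},\qquad Z=\operatorname{diag}(I_{d/2},-I_{d/2}),\qquad C=\sigma Z,\qquad f=e_1.$$

Let $\Omega$ be the diagonal matrix of the $d$ roots of $z^d=-1$. Then $-1\notin\lambda(\Omega)$, and $\operatorname{tr}\Omega^i=0$ for $0<|i|<d$. With a Haar distributed unitary matrix $U$, define $Q=U\Omega U^*$ and

$$H_0=(I-C)(I+C)^{-1},\qquad S_0=(I-Q)(I+Q)^{-1},\qquad A_0=H_0+S_0.$$

The matrix $S_0$ is skew-Hermitian, and $H_0$ has the eigenvalues $\mu^{\pm1}$. Hence $\mu(A_0)\le\mu$ by Lemma 2.1. Direct multiplication gives

$$A_0(I+Q)=2(I+C)^{-1}(I-CQ). \tag{2.1}$$

A solve with $\beta I+S_0$ returns $(I+Q)p$, where $((1+\beta)I-(1-\beta)Q)p=v$. A product returns $(I-Q)p$, where $(I+Q)p=v$. In both cases the answer is determined by $p$ and $Qp$. We assign to a solve the *parameter* $\zeta=(1-\beta)/(1+\beta)\in\mathbb C\cup\{\infty\}$, and to a product the parameter $\zeta=-1$.

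We follow a method by revealing $U$ gradually. At each moment there is an *exposed* subspace $\mathcal V$ on which $U^*$ has been revealed. A quantity is *known* if it is a function of the revealed data and the method's random numbers. The space $\mathcal V$ grows by revealing either $U^*h$ for a known $h\perp\mathcal V$, or $Uh'$ for a known $h'\perp U^*\mathcal V$. By Lemma A.1, the normalized revealed vector $z$ satisfies

$$z^*Gz=o(1)\quad\text{for every known } G \text{ with } \|G\|\le1 \text{ and bounded trace}. \tag{2.2}$$

Here the number of steps is fixed and $d\to\infty$. The symbol $o(1)$ denotes a quantity whose norm tends to zero in probability, uniformly over all methods with the given budget. When we distinguish cases, each estimate is meant on the event that its case occurs.

Write $P_{\mathcal X}$ for the orthogonal projector onto a subspace $\mathcal X$. We call $(\mathcal D,\mathcal V)$ *admissible* if $\mathcal V$ is the exposed subspace, $\mathcal D$ is a known subspace with $\mathcal D+Q\mathcal D\subset\mathcal V$, and

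$$P_{\mathcal V}Q^iP_{\mathcal V\ominus\mathcal D}=o(1)\qquad\text{for each fixed } i\ge1. \tag{2.3}$$

Condition (2.3) is unchanged when $(Q,\mathcal D)$ is replaced by $(Q^{-1},Q\mathcal D)$. Indeed, it gives $P_{\mathcal V}Q^iP_{\mathcal V}=(QP_{\mathcal D})^i+o(1)$ by induction. Multiplying on the left by $P_{\mathcal V\ominus Q\mathcal D}$ and taking adjoints yields $P_{\mathcal V}Q^{-i}P_{\mathcal V\ominus Q\mathcal D}=o(1)$. The converse follows in the same way.

The next lemma describes what one query reveals.

LEMMA 2.2. *Let $(\mathcal D,\mathcal V)$ be admissible.*

(a) *The pair remains admissible when a known vector is adjoined to $\mathcal V$.*

(b) *Consider a query with $v\in\mathcal V$, parameter $\zeta$, and $p\notin\mathcal D$. Let $a$ be the normalized component of $p$ orthogonal to $\mathcal D$. Then one can expose a vector $g\perp\mathcal V$ so that $(\mathcal D+\mathbb Ca,\mathcal V+\mathbb Cg)$ is admissible. If $|\zeta|\le1$, then*

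$$Qa=g+o(1),\qquad \|P_{\mathcal V}a\|^2=1-|\zeta|^2+o(1),\qquad g^*Zg=o(1). \tag{2.4}$$

*If $|\zeta|>1$, then $P_{\mathcal V}a=o(1)$.*

*Proof.* (a) We may assume that the new vector $h$ is a unit vector orthogonal to $\mathcal V$. Reveal $U^*h$, and apply (2.2) to $\Omega^i$ and to $\Omega^{-i}P_{U^*\mathcal V}\Omega^i$. This gives $h^*Q^ih=o(1)$ and $P_{\mathcal V}Q^ih=o(1)$ for every fixed integer $i\ne0$. Hence (2.3) persists.

(b) Suppose first that $|\zeta|\le1$. Since $(I-\zeta Q)p\in\mathcal V$ and $(I-\zeta Q)\mathcal D\subset\mathcal V$, we have $(I-\zeta Q)a\in\mathcal V$. With $g=P_{\mathcal V^\perp}Qa$ we can therefore write

$$a=a_0+\zeta g,\qquad Qa=a_1+g,\qquad a_0\in\mathcal V\ominus\mathcal D,\quad a_1\in\mathcal V.$$

The vector $U^*p$ can be computed from $U^*v$ and $\Omega$, so $U^*a$ and $U^*g$ are known. We reveal $g=U(U^*g)$. Then (2.2) gives $g^*Zg=o(1)$.

The two decompositions imply

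$$g=Qa_0+\zeta Qg-a_1,\qquad \|a_1\|^2=\|a_0\|^2-(1-|\zeta|^2)\|g\|^2. \tag{2.5}$$

Put $c_i=(Q^ia_0)^*g$, so that $c_0=0$. By (2.3) and (2.5),

$$c_1=\|a_0\|^2+o(1),\qquad c_i=\zeta c_{i-1}+o(1)\quad(i\ge2).$$

For fixed $k$, the Gram matrix of $Qa_0,\dots,Q^ka_0$ is $\|a_0\|^2I+o(1)$. Hence $\sum_{i=1}^k|c_i|^2\le\|a_0\|^2\|g\|^2+o(1)$. With $\Sigma_k=\sum_{i=0}^{k-1}|\zeta|^{2i}$, this reads

$$\|a_0\|^4\,\Sigma_k\le\|a_0\|^2\|g\|^2+o(1),$$

and so $\|a_0\|^2\le\|g\|^2/\Sigma_k+o(1)$.

From $1=(1-|\zeta|^2)\Sigma_k+|\zeta|^{2k}$ and $\Sigma_k\ge k|\zeta|^{2k}$ we get $1/\Sigma_k\le1-|\zeta|^2+1/k$. Thus (2.5) gives $\|a_1\|^2\le1/k+o(1)$ for every $k$, that is, $a_1=o(1)$. Consequently $\|g\|=1+o(1)$, and (2.4) follows.

To verify (2.3) for the new pair, put $n_i=\|P_{\mathcal V}Q^ig\|\le1$. Then $n_0=0$, and (2.5) gives $n_i=|\zeta|n_{i+1}+o(1)$ for $i\ge0$. If $|\zeta|\ge\frac12$, induction shows that $n_i=o(1)$. If $|\zeta|<\frac12$, then $n_i\le2^{-k}+o(1)$ for every $k$, and again $n_i=o(1)$.

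The space $\mathcal F=(\mathcal V+\mathbb Cg)\ominus(\mathcal D+\mathbb Ca)$ lies in $(\mathcal V\ominus\mathcal D)+\mathbb Cg$. Therefore $P_{\mathcal V}Q^iP_{\mathcal F}=o(1)$ for $i\ge1$. Moreover,

$$g^*Q^iP_{\mathcal F}=a^*Q^{i-1}P_{\mathcal F}+o(1).$$

For $i=1$ the right side is $o(1)$, because $a\perp\mathcal F$. For $i\ge2$ it equals $\bar\zeta g^*Q^{i-1}P_{\mathcal F}+o(1)$, which is $o(1)$ by induction. This proves admissibility.

If $|\zeta|>1$, then $(I-\zeta^{-1}Q^{-1})Qp\in\mathcal V$, with $\zeta^{-1}=0$ for $\zeta=\infty$. We apply the preceding argument to $Q^{-1}$, $Q\mathcal D$, $Qa$, and $\zeta^{-1}$. It gives admissibility and $a=g+o(1)$ with $g\perp\mathcal V$. ∎

It follows that a query makes little progress unless its shift has about the same size as the scale of the block. We write $t_+=\max\{t,0\}$.

LEMMA 2.3. *Let a method with fixed budget be applied to $A_0x=f$, and let $\zeta_1,\zeta_2,\dots$ be the parameters of its queries. Then $e=\hat x-x^*$ satisfies*

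$$\min\{\|A_0e\|^2,\|H_0e\|^2\}\ge\frac1{4\mu}\prod_k\Big(1-(1-\sigma^2)(1-|\zeta_k|^2)_+\Big)-o(1).$$

*Proof.* We maintain an admissible pair with $Z\mathcal V=\mathcal V$, together with known vectors $y\in\mathcal D$ and $u\in\mathcal V$ such that

$$f=(I-CQ)y+u,\qquad P_{\mathcal D}u=o(1). \tag{2.6}$$

Initially $\mathcal D=\{0\}$, $\mathcal V=\mathbb Cf$, $y=0$, and $u=f$.

Given a query, first adjoin $v$ and $Zv$ to $\mathcal V$. If $p\in\mathcal D$, the answer is already known and nothing else changes. Otherwise apply Lemma 2.2(b), which makes the answer known, and afterwards adjoin $Zg$. If $|\zeta|>1$, then $a^*u=o(1)$, so (2.6) persists with the same $y$ and $u$.

If $|\zeta|\le1$, put

$$c=a^*u,\qquad y'=y+ca,\qquad u'=(u-ca)+cCQa.$$

The identity in (2.6) is preserved. By (2.4), $CQa=\sigma Zg+o(1)$. The vector $Zg$ is orthogonal to the $Z$-invariant space $\mathcal V$ to which Lemma 2.2(b) was applied, and it is orthogonal to $g$ up to $o(1)$. Hence $P_{\mathcal D+\mathbb Ca}u'=o(1)$ and

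$$\|u'\|^2=\|u\|^2-(1-\sigma^2)|c|^2+o(1),\qquad |c|^2\le(1-|\zeta|^2)\|u\|^2+o(1).$$

After the last query, $\|u\|^2$ is therefore at least the product in the statement, up to $o(1)$.

Now adjoin $\hat x$ and $Z\hat x$, and let $\mathcal V$ denote the resulting space. By (2.1), (2.6), and $Cf=\sigma f$,

$$x^*=\frac{1+\sigma}2\big[(I+Q)y+u+(I+C)w\big],\qquad w=\sum_{k\ge0}w_k,\quad w_k=Q(CQ)^ku. \tag{2.7}$$

Conditions (2.3) and (2.6) give $P_{\mathcal V}w_0=o(1)$.

For the analysis only, make a further query with $\zeta=0$ and $p=u$. It puts $w_0$ into the exposed space and replaces $u$ by $CQu+o(1)$. Repeating this shows that each fixed $w_k$ is orthogonal, up to $o(1)$, to $\mathcal V$ and to $w_0,\dots,w_{k-1}$. Since $\|w_k\|=\sigma^k\|u\|$, the tail of the series is uniformly small, and

$$\|P_{\mathcal V^\perp}w\|^2=\frac{\|u\|^2}{1-\sigma^2}+o(1).$$

The space $\mathcal V$ reduces $C$ and $H_0$, and it contains $\hat x$, $(I+Q)y$, and $u$. Also, $(I+C)H_0(I+C)=(1-\sigma^2)I$. Hence (2.7) gives

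$$e^*H_0e\ge\tfrac14(1-\sigma^2)\|P_{\mathcal V^\perp}w\|^2=\tfrac14\|u\|^2+o(1).$$

Finally, $\|e\|^2\le\mu\,e^*H_0e$ and $e^*H_0e=\operatorname{Re}e^*A_0e$. By the Cauchy–Schwarz inequality, both $\|A_0e\|^2$ and $\|H_0e\|^2$ are at least $e^*H_0e/\mu$. ∎

A single shift cannot suit blocks of many different scales at once. This leads to the main theorem.

THEOREM 2.4. *Let $1\le\mu\le\sqrt\kappa$ and*

$$\varrho=\max\left\{\frac{\mu-1}{\mu+1},\ \exp\left(-\frac{8\arctan^2(\mu^{-1/2})}{L}\right)\right\},$$

*where the second entry is omitted if $L=0$. For all $N$ and $N'$ there are an order $n$, a vector $b\ne0$, and a random matrix $A\in\mathcal A_\mu$ with the following property. Every method with budget $(N,N')$ satisfies, with probability at least $0.9$,*

$$\min\{\|b-A\hat x\|,\ \|H(\hat x-x^*)\|\}\ge\frac{\varrho^N}{3\sqrt\mu}\,\|b\|. \tag{2.8}$$

*The matrix $H$ and the eigenvalues of $S$ are not random.*

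*Proof.* Choose an integer $\nu\ge1$ with $NL/\nu\le\varrho^{2N}/2$, and put $s_j=\ln(\mu\gamma_{\min})+jL/\nu$. With independent copies $A_0^{(j)}$ of $A_0$, let

$$A=\bigoplus_{j=1}^{\nu}e^{s_j}A_0^{(j)},\qquad b=\bigoplus_{j=1}^{\nu}f.$$

The eigenvalues $e^{s_j}\mu^{\pm1}$ of $H$ lie in $[\gamma_{\min},\gamma_{\max}]$, and $\mu(A)=\max_j\mu(A_0^{(j)})\le\mu$. Thus $A\in\mathcal A_\mu$.

Fix $j$, and count the other blocks among the method's random numbers. A solve with shift $\beta$ is then a query to $A_0^{(j)}$ with parameter $\zeta=(e^{s_j}-\beta)/(e^{s_j}+\beta)$. For $\beta\ne0$,

$$(1-|\zeta|^2)_+\le\frac{4e^{s_j}|\beta|}{(e^{s_j}+|\beta|)^2}=\operatorname{sech}^2\frac{s_j-\ln|\beta|}2.$$

Products and solves with $\beta=0$ have $|\zeta|=1$, so they contribute the factor $1$ in Lemma 2.3.

Write $\sigma=\cos\phi$, where $\phi=2\arctan(\mu^{-1/2})$, and define

$$\psi(s)=1-\sin^2\phi\,\operatorname{sech}^2\frac s2=\frac{\cosh s+\cos2\phi}{\cosh s+1},\qquad \Psi(s)=\prod_k\psi(s-\ln|\beta_k|).$$

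The product runs over the at most $N$ nonzero shifts used. Summing Lemma 2.3 over the blocks gives

$$\frac{\min\{\|b-A\hat x\|^2,\|H(\hat x-x^*)\|^2\}}{\|b\|^2}\ge\frac1{4\mu}\cdot\frac1\nu\sum_{j=1}^\nu\Psi(s_j)-o(1). \tag{2.9}$$

We bound this average for every possible sequence of shifts. Since $\psi\ge\sigma^2$, it is at least $\sigma^{2N}$. Now let $L>0$. Differentiating in $\phi$ and using $\int_{\mathbb R}(\cosh s+\cos t)^{-1}ds=2t/\sin t$ for $0<t<\pi$, we obtain

$$-\int_{\mathbb R}\ln\psi(s)\,ds=4\phi^2.$$

The case $\phi=\pi/2$ follows by monotone convergence. By Jensen's inequality, the mean of $\Psi$ over any interval of length $L$ is at least $\exp(-4\phi^2N/L)$. Because $0\le\psi\le1$ and $|\psi'|\le1$, we have $|\Psi'|\le N$. The average in (2.9) therefore differs from the mean over $[s_0,s_\nu]$ by at most $NL/\nu$.

In all cases the average is at least $\varrho^{2N}/2$. The right side of (2.9) is then at least $\varrho^{2N}/(8\mu)-o(1)$, and (2.8) follows for large $d$. ∎

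At $\mu=\sqrt\kappa$, the number $\varrho$ is the HSS factor of [1]. At $\mu=1$ it is $\exp(-\pi^2/(2\ln\kappa))$, whose exponent agrees with that of (1.3) as $\kappa\to\infty$. The second entry in (2.8) shows that the bound also applies to the relative error $\|\hat x-x^*\|/\|x^*\|$, at the cost of a factor $\kappa$.

## 3. Convergence analysis of the cyclic HSS iteration

Throughout this section $A\in\mathcal A_\mu$. The iteration matrices for different shifts do not commute. To get around this, we write the residual as $v+Hu$. Up to controlled perturbations, a stage multiplies $v$ by a function of $A$ and multiplies $u$ by a function of

$$B=SA^{-1}H.$$

LEMMA 3.1. *Let $s>0$.*

(i) *We have $\|B\|\le\gamma_{\max}$ and $H=AA^{-*}H+2B^*$. Also, $\operatorname{Re}u^*Bu=\|H^{-1/2}B^*u\|^2\ge0$ for all $u$.*

(ii) *For $G=A$ and $G=B$, the matrices $s(sI+G)^{-1}$ and $G(sI+G)^{-1}$ have norm at most $1$.*

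(iii) *$\|(sI+A)^{-1}H^{1/2}\|\le1/(2\sqrt s)$.*

*Proof.* We have $B=H^{1/2}FH^{1/2}$ with $F=\tilde S(I+\tilde S)^{-1}$. The matrix $F$ is normal, and its eigenvalues satisfy $\operatorname{Re}\lambda=|\lambda|^2\le1$. Hence $\|F\|\le1$ and $FF^*=\frac12(F+F^*)$. Together with $I=(I+\tilde S)(I-\tilde S)^{-1}+2F^*$, this proves (i).

Part (ii) follows from $\|(sI+G)x\|^2\ge s^2\|x\|^2+\|Gx\|^2$.

If $(sI+A)x=H^{1/2}y$, then $s\|x\|^2\le\|H^{1/2}x\|\|y\|-\|H^{1/2}x\|^2\le\|y\|^2/4$. This is (iii). ∎

Put $\delta=2^{-16}$, so that $\mu\le\delta m$, and define

$$t_j=\alpha_j/m,\qquad \tau_j=m\alpha_j,\qquad D_j=t_j(t_jI+A)^{-1},\qquad E_j=B(\tau_jI+B)^{-1}.$$

The $D_j$ are mutually commuting contractions, and so are the $E_j$. Lemma 3.1 and the choice of $\alpha_0$ and $\alpha_J$ give

$$\|D_j(I-D_i)\|\le\frac{t_j}{t_i},\qquad \|E_j(I-E_i)\|\le\frac{\tau_i}{\tau_j},\qquad \|D_0\|\le\frac14,\qquad\|E_J\|\le\frac14. \tag{3.1}$$

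LEMMA 3.2. *Suppose that the residual before a stage at level $i$ is $v+Hu$, and put $X=\|v\|$ and $Y=\alpha_i\|u\|$. Then the residual after the stage is $v'+Hu'$, where*

$$v'=D_iv+\Delta v,\qquad u'=E_iu+\Delta u,$$

*and, for all $j$,*

$$\begin{aligned}\|\Delta v\|&\le Y+3\delta X,&\qquad \|D_j\Delta v\|&\le\min\{1,4^{j-i}\}\,(Y+3\delta X),\\ \alpha_i\|\Delta u\|&\le3\delta(X+Y),&\qquad \alpha_j\|E_j\Delta u\|&\le\min\{1,4^{j-i}\}\,3\delta(X+Y).\end{aligned}$$

*Proof.* We omit the index $i$. The iteration matrix $M$ of (1.2) satisfies $(\alpha I+H)(\alpha I+S)M=(\alpha I-H)(\alpha I-S)$. Therefore

$$\alpha A(I+M)=(\alpha^2I+HS)(I-M),\qquad (\alpha I+S)(I-M)=2\alpha(\alpha I+H)^{-1}A. \tag{3.2}$$

We also use the inequality $\|(\alpha I+S)Mx\|\le\|(\alpha I+S)x\|$, valid for all $x$ [1, section 2].

Let $e=A^{-1}(v+Hu)$ be the error before the stage. Summing the geometric series in (1.5) shows that the error after the stage is $e'=(I+M)z$, where

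$$z=\big((m+1)I-(m-1)M\big)^{-1}(e+\chi),\qquad \chi=\frac{\theta^K}{1-\theta^K}(I-M^K)e.$$

We have $\theta^K\le\exp(-16)$ and $I-M^K=\sum_{k<K}M^k(I-M)$. The second identity in (3.2) thus gives

$$\max\{\alpha\|\chi\|,\|S\chi\|\}\le\|(\alpha I+S)\chi\|\le\frac{16m}{\exp(16)-1}(X+Y)\le\delta m(X+Y). \tag{3.3}$$

Set $p=m(I-M)z$, and define $v'=tp$ and $u'=Sp/\tau$. The first identity in (3.2) gives $Ae'=v'+Hu'$. Since $e'+p=e+\chi$, we have

$$p=A^{-1}(\hat v+H\hat u)+\chi,\qquad \hat v=v-v',\quad \hat u=u-u'. \tag{3.4}$$

Multiplying (3.4) by $S$ gives $\tau u'=B\hat u+\tau\xi$, where $\xi=(SA^{-1}\hat v+S\chi)/\tau$. Hence

$$\Delta u=(I-E)\xi,\qquad \hat u=(I-E)(u-\xi).$$

In particular, $\|\hat u\|\le\|u-\xi\|$. Since $(\tau I+B)\hat u=\tau(u-\xi)$, we also have

$$\operatorname{Re}\hat u^*B\hat u\le\tau\|\hat u\|\big(\|u-\xi\|-\|\hat u\|\big)\le\frac\tau4\|u-\xi\|^2. \tag{3.5}$$

Multiplying (3.4) by $tA$ gives $v'=Dv+D(H\hat u+A\chi)$. By Lemma 3.1(i) and $DA=t(I-D)$,

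$$\Delta v=(I-D)\eta+2DB^*\hat u,\qquad \eta=t(A^{-*}H\hat u+\chi).$$

Parts (i) and (iii) of Lemma 3.1, together with (3.5), yield

$$\|2D_jB^*\hat u\|\le\tfrac12\sqrt{t_j\tau}\,\|u-\xi\|=4^{j-i}\,\frac\alpha2\|u-\xi\|.$$

Put $\omega_1=\|\eta\|+\frac\alpha2\|u-\xi\|$ and $\omega_2=\alpha\|\xi\|$. By (3.1) and the last estimate, the four asserted inequalities hold with $\omega_1$ in place of $Y+3\delta X$ and with $\omega_2$ in place of $3\delta(X+Y)$.

It remains to bound $\omega_1$ and $\omega_2$. Lemma 2.1 gives $\|A^{-*}H\|\le\delta m$ and $\|SA^{-1}\|\le\delta m$. Moreover, $\|\hat v\|=\|(I-D)v-\Delta v\|\le X+\omega_1$. With (3.3), we obtain

$$\omega_1\le(\tfrac12+\delta)(Y+\omega_2)+\delta(X+Y),\qquad \omega_2\le\delta(2X+Y+\omega_1).$$

Substitution gives $(1-0.6\delta)\omega_1\le(0.6+1.6\delta)Y+2.2\delta X$. Hence $\omega_1\le Y+3\delta X$, and then $\omega_2\le3\delta(X+Y)$. ∎

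The influence of $u$ on $v$ is not small, but the influence of $v$ on $u$ is. This is enough to make a whole cycle contract.

THEOREM 3.3. *Let $A\in\mathcal A_\mu$. A cycle of the cyclic HSS iteration contains at most $2^{20}\Lambda$ steps of (1.2), and the residual $r_k$ after $k$ cycles satisfies*

$$\|r_k\|\le133\sqrt\kappa\;2^{-k}\|r_0\|. \tag{3.6}$$

*In particular, the iteration matrix of a cycle has spectral radius at most $1/2$.*

*Proof.* If $J\ge1$, its minimality gives $16^J<256\kappa/m^2$. So $16^J\le\kappa/\mu^2$ in every case, and the number of steps is $8m(2J+1)\le2^{20}\mu(1+L)$.

Introduce the norms

$$|v|_D=\max\Big\{2^{-J}\|v\|,\ \max_{0\le j\le J}2^{-j}\|D_jv\|\Big\},\qquad |u|_E=2^{-J}\alpha_J\|u\|.$$

We claim that a cycle reduces $\max\{|v|_D/250,\ |u|_E\}$ by a factor of at least two. By homogeneity, assume that it starts with $|v_0|_D\le250$ and $|u_0|_E\le1$.

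Let $\ell_k$ be the level of the $k$th stage, and let $(v_k,u_k)$ be the pair that Lemma 3.2 produces there. Then

$$v_k=D_{\ell_k}\cdots D_{\ell_1}v_0+\sum_{i=1}^kD_{\ell_k}\cdots D_{\ell_{i+1}}\Delta v_i, \tag{3.7}$$

and the same formula holds for $u_k$ with $E$ in place of $D$. With maxima taken over the stages of the cycle, put

$$a=\max_k2^{-\ell_k}\|v_{k-1}\|,\qquad c=\max_k2^{-\ell_k}\alpha_{\ell_k}\|u_{k-1}\|,\qquad s=a+c.$$

We have $2^{-j}\min\{1,4^{j-i}\}=2^{-i}2^{-|i-j|}$. Each level is visited at most twice, so $\sum_k2^{-|\ell_k-j|}\le6$ for every $j$. Every term of (3.7) except $\Delta v_k$ contains the factor $D_{\ell_k}$, and the remaining factors are contractions that commute with it. The same is true for $u_k$. Lemma 3.2 therefore gives

$$2^{-\ell_k}\|v_k\|\le250+6c+18\delta s,\qquad 2^{-\ell_k}\alpha_{\ell_k}\|u_k\|\le1+18\delta s.$$

The first level is $J$, and consecutive levels differ by one. Between consecutive stages, the two weights thus change by factors of at most $2$ and $8$, respectively. Consequently,

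$$a\le500+12c+36\delta s,\qquad c\le8+144\delta s.$$

It follows that $s\le604+1908\,\delta s$. Hence $s\le623$, $18\delta s\le\frac14$, and $c\le10$.

At the end of the cycle, the product multiplying $v_0$ in (3.7) contains $D_0$, and the product multiplying $u_0$ contains $E_J$. The last level is $J$. We estimate the sums as before, also after multiplying (3.7) by any $D_j$. By (3.1),

$$|v_{2J+1}|_D\le\frac{250}4+6c+18\delta s\le125,\qquad |u_{2J+1}|_E\le\frac14+18\delta s\le\frac12.$$

This proves the claim.

Start the first cycle with $v=r_0$ and $u=0$, so that $|v|_D\le\|r_0\|$. Since $\gamma_{\max}/\alpha_J\le m/4$, after $k$ cycles we have

$$\|r_k\|\le2^J\Big(|v|_D+\frac m4|u|_E\Big)\le2^J\Big(1+\frac m{1000}\Big)2^{-k}\|r_0\|.$$

Finally, $1+m/1000\le133\mu$ and $2^J\le\sqrt\kappa/\mu$, which gives (3.6). ∎

We can now combine the two theorems. Let $N(\varepsilon)$ be the least $N$ for which, for some finite $N'$, a method with budget $(N,N')$ achieves $\|b-A\hat x\|\le\varepsilon\|b\|$ with probability at least $1/2$, for every $A\in\mathcal A_\mu$ and every $b$.

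COROLLARY 3.4. *Let $\kappa\ge9$, $1\le\mu\le\sqrt\kappa$, and $0<\varepsilon\le1/\kappa$. Then*

$$2^{-6}\,\mu\Big(1+\ln\frac\kappa{\mu^2}\Big)\ln\frac1\varepsilon\ \le\ N(\varepsilon)\ \le\ 2^{23}\,\mu\Big(1+\ln\frac\kappa{\mu^2}\Big)\ln\frac1\varepsilon.$$

*Proof.* Start the cyclic iteration from zero. By Theorem 3.3, it suffices to perform $\lceil\log_2(133\sqrt\kappa/\varepsilon)\rceil\le8\ln(1/\varepsilon)$ cycles. Each HSS step uses one solve with $S$, so the upper bound follows.

For the lower bound, Theorem 2.4 forces

$$\varrho^{N(\varepsilon)}\le3\sqrt\mu\,\varepsilon\le\kappa^{3/4}\varepsilon\le\varepsilon^{1/4}.$$

If $L\ge1$, then $\ln(1/\varrho)\le8/(\mu L)\le16/\Lambda$. If $L<1$, then $\mu>3\exp(-\frac12)>1.8$, and $\ln(1/\varrho)\le2/(\mu-1)\le9/\Lambda$. In both cases $N(\varepsilon)\ge\frac{\Lambda}{64}\ln(1/\varepsilon)$. ∎

## 4. Application to the model convection-diffusion equation

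The model problem of [1, section 4] is $-\Delta u+q(u_x+u_y+u_z)=f$ on the unit cube with Dirichlet conditions. We take $q\ge0$. In this section $n$ is the number of interior grid points in each direction, $h=1/(n+1)$, and $r=qh/2$. The seven-point matrix is

$$A=T\otimes I\otimes I+I\otimes T\otimes I+I\otimes I\otimes T,\qquad T=\operatorname{tridiag}(-a,\ a+c,\ -c). \tag{4.1}$$

Here $(a,c)=(1+r,1-r)$ for centered differences, and $(a,c)=(1+2r,1)$ for upwind differences. In both cases $\kappa(H)=\cot^2(\pi h/2)$.

THEOREM 4.1. *Let $n\ge2$. For the upwind scheme, and for the centered scheme with $r\le1$,*

$$\mu(A)^2\le1+\min\{6q,\,3n\}.$$

*Hence (3.6) holds with cycles of $O\big(\sqrt{1+\min\{q,n\}}\,\ln n\big)$ HSS steps, where the implied constant is absolute.*

*Proof.* The hypotheses give $a\ge c\ge0$. A direct calculation shows that $TT^T-T^TT=(a^2-c^2)(e_ne_n^T-e_1e_1^T)$. Let $F_1=e_n^T\otimes I\otimes I$, and define $F_2$ and $F_3$ analogously. Terms of (4.1) that belong to different directions commute with each other and with each other's transposes. Therefore

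$$\|A^*x\|^2\le\|Ax\|^2+(a^2-c^2)\sum_{l=1}^3\|F_lx\|^2. \tag{4.2}$$

For $s\ge0$, the matrix $e^{-sT}$ is entrywise nonnegative and has norm at most $1$. In particular, $T^{-1}=\int_0^\infty e^{-sT}ds$ is nonnegative. The column sums of $T$ give $(ce_1+ae_n)^TT^{-1}=(1,\dots,1)$, so $(T^{-1})_{ni}\le1/a$.

Write $y=\sum_ie_i\otimes y_i$. From $A^{-1}=\int_0^\infty e^{-sT}\otimes e^{-sT}\otimes e^{-sT}\,ds$ we obtain

$$\|F_1A^{-1}y\|\le\sum_{i=1}^n(T^{-1})_{ni}\|y_i\|\le\frac{\sqrt n}a\|y\|.$$

The same bound holds for $F_2$ and $F_3$. Now (4.2) gives $\mu(A)^2\le1+3n(1-c^2/a^2)$. Since $1-c^2/a^2\le\min\{1,4r\}$ and $nr\le q/2$, the first assertion follows. For the second, apply Theorem 3.3 with $\kappa=\kappa(H)$ and $\mu^2=\min\{\kappa,\ 1+6q,\ 1+3n\}$. ∎

The estimate of [1, Theorem 4.1] corresponds to $O(n)$ steps per digit. Under the hypotheses above, the asymptotic count becomes $O(\ln n)$ for fixed $q$, and $O(\sqrt n\ln n)$ uniformly in $q$.

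## 5. Conclusion and remarks

For $\kappa\ge9$ and $\varepsilon\le1/\kappa$, the best possible method based on shifted solves needs $\Theta(\mu(1+\ln(\kappa/\mu^2)))$ solves per digit on $\mathcal A_\mu$. The order $\sqrt\kappa$ of [1] can therefore be improved on this class exactly when $\mu=o(\sqrt\kappa)$. Positive shifts fixed in advance, together with averaging, already achieve the whole improvement up to a constant factor.

The value of $\mu(A)$ need not be known. One can try $\mu=1,2,4,\dots$, capped at $\sqrt\kappa$, each time starting from zero, running the number of cycles used in Corollary 3.4, and checking the residual. Summing the costs gives the same order as for $\mu=\mu(A)$.

The results have three main limitations. First, the lower bound uses matrices of large order and large $\|S\|$, so it does not constrain methods such as [5, 8, 15] on classes where $S$ is bounded relative to $H$. Second, all inner solves are assumed exact. Third, the constants in (1.4) were chosen to keep the proof short, and we make no claim of practical efficiency for them. The sharp constant for intermediate $\mu$, and whether the averaging in (1.5) can be omitted, are left open.

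## Appendix

The following standard fact justifies (2.2). A one-sided real version of its first assertion appears in [7, Theorem 3.1].

LEMMA A.1. *Let $U$ be a Haar unitary matrix of order $d$, independent of the method's random numbers. Starting from $\mathcal V=\{0\}$, suppose that each step does one of the following and then adjoins $h$ to $\mathcal V$:*

1. *it reveals $z=U^*h$ for a known unit vector $h\perp\mathcal V$;*
2. *it reveals $z=h=Uh'$ for a known unit vector $h'\perp U^*\mathcal V$.*

*Conditionally on the past, $z$ is uniform on the unit sphere of $(U^*\mathcal V)^\perp$ or of $\mathcal V^\perp$, respectively. If $k=\dim\mathcal V$ and $G$ is a known matrix with $\|G\|\le1$, then, conditionally on the past,*

$$\mathbb E\,|z^*Gz|^2\le\Big(\frac{|\operatorname{tr}G|+k}{d-k}\Big)^2+\frac1{d-k}.$$

*Proof.* By the invariance of Haar measure, a uniformly distributed isometry between two spaces of equal dimension sends a fixed unit vector to a uniform unit vector. Given that image, its restriction to the orthogonal complement is again uniform. The same holds for its inverse. By induction, the restriction $U:(U^*\mathcal V)^\perp\to\mathcal V^\perp$ is conditionally uniform at every step, which proves the first assertion.

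Let $G'$ be the compression of $G$ to the space in which $z$ is uniform, and let $d'=d-k$. Then

$$\mathbb E|z^*Gz|^2=\frac{|\operatorname{tr}G'|^2+\|G'\|_F^2}{d'(d'+1)}.$$

Since $|\operatorname{tr}G'|\le|\operatorname{tr}G|+k$ and $\|G'\|_F^2\le d'$, the bound follows. ∎
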